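# Minimax estimation of common variance in normal distributions when the mean vector is known to lie in an ordered convex set

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $n$ independent normal observations have an unknown common variance $\sigma^2$, and let the standardized mean vector lie in a known convex set $K$. The set is assumed to be *ordered*: it is preserved when coordinates are reduced in absolute value or moved to earlier positions. The minimax risk among all estimators of $\sigma^2$, under relative quadratic loss, is determined up to absolute constants for every $n$ and every such $K$. It is expressed through a quadratic inequality for polynomials, and is evaluated explicitly for all weighted $\ell_p$ bodies, $1\le p\le\infty$. A single estimator without tuning parameters attains this order simultaneously on all convex sets which are invariant under permutations and sign changes and whose minimax risk is below an absolute constant.

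*Key words and phrases*: adaptive estimation, least favourable prior, nonparametric regression, quadratic loss function.

## 1. Introduction

We study how accurately a variance can be estimated when each observation has its own unknown mean. Let $y_1,\dots,y_n$ be independent, with $y_i\sim N(\mu_i,\sigma^2)$. Suppose that $\theta=(\mu_1,\dots,\mu_n)/\sigma$ is known to lie in a set $K\subset\mathbf R^n$. The minimax risk is

$$R(K)=\inf_{\hat\sigma^2}\ \sup_{\sigma>0,\ \theta\in K}\mathrm E\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)^2,$$

where the infimum is over all estimators. The estimator $0$ shows that $R(K)\le1$.

Spline smoothing leads to the ellipsoid $\sum\lambda_i\theta_i^2\le r$ with increasing $\lambda_i$; see Speckman [13]. For this set Buckley-Eagleson-Silverman [2] and Fujioka [7] solved the minimax problem within classes of quadratic estimators. Fujioka expected that little is lost by this restriction, and pointed to the theory of Donoho-Liu-MacGibbon [6], which treats the mean over hyperrectangles and more general sets. This raises the question of what determines $R(K)$ for a general restriction on the mean.

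Answers are known for particular restrictions. Wang-Brown-Cai-Levine [15] treated Hölder regression functions by differences and moment matching. Comminges-Collier-Ndaoud-Tsybakov [4] treated sparse vectors by the empirical characteristic function. For bounded means Kotekal [9] obtained the squared error rate $(\log\log n/\log n)^2$ by estimating a growing number of cumulants. Each of these results has its own estimator and its own pair of priors. For independent and identically distributed random means, see Matias [11] and Butucea-Matias [3].

The present paper determines $R(K)$ up to absolute constants for every ordered convex set. This class contains the ellipsoids, hyperrectangles and weighted $\ell_p$ bodies, after their weights are sorted. It also contains every convex set invariant under permutations and sign changes. On sets of the latter kind no knowledge of $K$ is needed: one estimator has the minimax order on all of them, provided that $R(K)$ is below an absolute constant. The constants are large and we make no attempt to reduce them.

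The estimator is a penalized form of the largest normal component compatible with the data. Kim-Sen [8] use the largest normal component in a Kolmogorov neighbourhood of the empirical distribution, for identically distributed observations and in the manner of Donoho's one-sided inference [5]. Our contribution is its optimality, and the main work is the lower bound. The duality between priors and polynomials is familiar from Lepski-Nemirovski-Spokoiny [10] and Polyanskiy-Wu [12]. It produces polynomials of arbitrary sign, whereas our estimator is controlled by monotone functions. We pass from one to the other by extracting approximate roots of polynomials.

In §2 the rate and the estimator are defined and the main theorems are stated. The upper bounds are proved in §3, and the lower bounds in §4. In §5 the rate is evaluated for weighted $\ell_p$ bodies and compared with the risk of quadratic estimators.

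## 2. A minimax approach

The letters $C$ and $c$ denote positive absolute constants which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. We write $\gamma_s$ for $N(0,s)$, and $Z,Z'$ for independent standard normal variables.

**DEFINITION 1.** A nonempty set $K$ is *ordered* if it has the following property. Let $\theta\in K$, and let $\iota$ be an injection from the support of a vector $\theta'$ into $\{1,\dots,n\}$ with $\iota(i)\ge i$ and $|\theta'_i|\le|\theta_{\iota(i)}|$. Then $\theta'\in K$. A nonempty set is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

Every symmetric convex set is ordered. For a real polynomial $q$ put

$$\|q\|^2=\sum_{l\ge0}q^{(l)}(0)^2,\qquad u_q(t)=\int_0^tq(s)^2e^{-3s}\,ds .$$

Since $|q(z)|\le\|q\|e^{|z|}$, we have for $t\ge0$

$$0\le u_q(t)\le\|q\|^2\min(t,1),\qquad u_q(\infty)-u_q(t)\le\|q\|^2e^{-t}.\tag{1}$$

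**DEFINITION 2.** A vector $x\in\mathbf R^m$ *masks* $\delta\in(0,1]$ if

$$\mathrm E\,u_q(\delta Z^2)\le\frac1m\sum_{i=1}^mu_q(x_i^2)+\delta^{1/2}m^{-1/4}\|q\|^2\tag{2}$$

for all real polynomials $q$. The supremum of the numbers masked by $x$ is denoted by $\Delta(x)$.

Condition (2) says that an explicit quadratic form in the coefficients of $q$ is nonnegative. For $q=1$ it compares $\delta$ with a truncated mean square of $x$ and a sampling error, as one does for a quadratic estimator. By (1) we always have $\Delta(x)\ge m^{-1/2}$.

Divide the indices into blocks counted from the end,

$$I_b=\{i\ge1:\ 2^b\le n+1-i<2^{b+1}\},\qquad b=0,1,\dots$$

Let $B$ be the largest $b$ with $|I_b|=2^b$, and let $\theta^{(b)}$ be the part of $\theta$ in $I_b$. Define

$$\Delta^*(K)=\sup_{\theta\in K}\ \min_{0\le b\le B}\Delta(\theta^{(b)}).$$

**THEOREM 1.** *For every $n$ and every ordered convex set $K\subset\mathbf R^n$,*

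$$R(K)\asymp\Delta^*(K)^2 .$$

Next we define the estimator. For $y\in\mathbf R^m$ let $P_y$ be the empirical distribution of its coordinates. Let $\|\cdot\|_\infty$ be the Kolmogorov distance, and put

$$d(s)=\inf_\pi\|P_y-\pi*\gamma_s\|_\infty,\qquad \hat s(y)=\sup_{s>0}\ s\{1-m^{3/2}d(s)^4\},\tag{3}$$

where $\pi$ ranges over all distributions on the line. The function $d$ is nondecreasing, and $\hat s$ is nonnegative and scale equivariant.

**THEOREM 2.** (i) *There is an absolute constant $m_0$ such that, if $n\ge m_0$ and $\Delta(\theta)<1$, then*

$$\mathrm E\{\hat s(y)/\sigma^2-1\}^2\le C\Delta(\theta)^2 .$$

(ii) *For every symmetric convex set $K$, we have $R(K)\asymp\sup_{\theta\in K}\Delta(\theta)^2$.*

(iii) *There is an absolute constant $c_0>0$ such that the maximum risk of $\hat s(y)$ is at most $CR(K)$ on every symmetric convex set $K$ with $R(K)\le c_0$.*

Part (iii) follows from (i) and (ii), because a small $R(K)$ forces $n\ge m_0$ and $\Delta(\theta)<1$ on $K$. In particular, when these two inequalities hold, the risk of $\hat s$ at an individual $\theta$ is at most a constant times the minimax risk of the smallest symmetric convex set containing $\theta$.

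## 3. Upper bounds for the minimax risk

A polynomial violating (2) separates the distribution of the data from every mixture with a larger variance.

**LEMMA 1.** *If $x\in\mathbf R^m$ does not mask $\delta\in(0,1]$, then for every distribution $\pi$*

$$\|P_x*\gamma_1-\pi*\gamma_{1+20\delta}\|_\infty\ge c\,\delta^{1/2}m^{-1/4}.$$

PROOF. Let $q$ violate (2), with $\|q\|=1$. The entire function $U(s)=u_q(s^2/20)$ satisfies

$$|U'(a+ib)|\le|a+ib|\,e^{b^2/4-a^2/20}.$$

Hence $\psi(s)=\mathrm EU(s+iZ)$ is a real function with $\int|\psi'|\le C$. The mean value property gives $\mathrm E\psi(s+Z')=U(s)$.

On the real line $U$ is even and increasing in $|s|$, so $\mathrm EU(s+\sqrt{20\delta}Z)$ is smallest at $s=0$. Therefore

$$\int\psi\,d(\pi*\gamma_{1+20\delta})\ge\mathrm Eu_q(\delta Z^2),\qquad \int\psi\,d(P_x*\gamma_1)\le\frac1m\sum u_q(x_i^2).$$

The two integrals differ by more than $\delta^{1/2}m^{-1/4}$. Integration by parts proves the lemma. ∎

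PROOF OF THEOREM 2 (i). Take $\sigma=1$ and $m_0=8^8$, and write $m=n$. Put $W=\sqrt m\,\|P_y-P_\theta*\gamma_1\|_\infty$. Symmetrization gives $\mathrm EW\le C$, and the bounded differences inequality then gives $\mathrm P(W>t)\le Ce^{-ct^2}$. Taking $s=1$ in (3), we obtain $\hat s\ge1-W^4/\sqrt m$. Thus for every $\theta$

$$\mathrm E(1-\hat s)_+^2\le C/m.\tag{4}$$

Let $\Delta(\theta)<\delta\le1$ and suppose $\hat s>1+20\delta$. Then some $s>1+20\delta$ satisfies $m^{3/2}d(s)^4<1-1/s$. Put $\delta'=\min\{1,(s-1)/20\}$, so that $\delta'\ge\delta$. Lemma 1 and the monotonicity of $d$ give

$$c(\sqrt m\,\delta')^{1/2}-W\le\sqrt m\,d(s)\le(20\sqrt m\,\delta')^{1/4}.$$

If $\sqrt m\,\delta$ exceeds a large constant, this forces $W\ge c(\sqrt m\,\delta)^{1/2}$. Hence

$$\mathrm P(\hat s>1+20\delta)\le Ce^{-c\sqrt m\,\delta}\qquad(\Delta(\theta)<\delta\le1).\tag{5}$$

It remains to control large values of $\hat s$. Since $\theta$ does not mask $1$, (1) and (2) give $m^{-1}\sum e^{-\theta_i^2}>m^{-1/4}$. So at least $m^{3/4}/2$ coordinates have $\theta_i^2\le\log 2m$. The corresponding observations lie in $[-Y,Y]$, where $Y=\sqrt{\log2m}+\max|y_i-\theta_i|$.

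Any $\pi*\gamma_s$ gives this interval mass at most $Y/\sqrt s$. Only values of $s$ with $d(s)<m^{-3/8}$ matter in (3), and for these

$$Y/\sqrt s\ge m^{-1/4}/2-2m^{-3/8}\ge m^{-1/4}/4 .$$

Thus $\hat s\le16\sqrt m\,Y^2$ and $\mathrm E\hat s^4\le Cm^3$. Integrate (5), and use the Cauchy–Schwarz inequality on the event $\hat s>21$. This yields

$$\mathrm E(\hat s-1)_+^2\le C\Delta(\theta)^2+C/m\le C\Delta(\theta)^2.\tag{6}$$

The assertion follows from (4) and (6). ∎

The upper bound of Theorem 2 (ii) follows. Indeed, if $\sup_K\Delta(\theta)\ge m_0^{-1/2}$ we use the estimator $0$, and otherwise (i) applies throughout $K$.

For Theorem 1 we may likewise assume $\Delta^*=\Delta^*(K)<m_0^{-1/2}$. Use

$$\hat\sigma^2=\min\{\hat s(y^{(b)}):\ b\le B,\ 2^b\ge(\Delta^*)^{-2}\}.$$

Summing (4) over these blocks gives $\mathrm E(1-\hat\sigma^2)_+^2\le C(\Delta^*)^2$. Each $\theta\in K$ has a block with $\Delta(\theta^{(b)})\le\Delta^*$. This block takes part in the minimum, because $\Delta(\theta^{(b)})\ge2^{-b/2}$. Applying (6) to it bounds $\mathrm E(\hat\sigma^2-1)_+^2$ and proves the upper bound of Theorem 1.

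## 4. Lower bounds for the minimax risk

For a polynomial $v$ write $v^*(t)=\max_{0\le s\le t}|v(s)|$. We first show that masking restricts the growth of all polynomials, whatever their sign. We then turn this restriction into a pair of priors.

The following lemma provides an approximate $D$th root. Its proof adapts the classical argument for Kolmogorov's inequality on conjugate functions.

**LEMMA 2.** *Let $g(t)=\prod_{l=1}^M(1-t/t_l)$, where $0<t_1\le\dots\le t_M$ and $M\ge D\ge2$. Put*

$$q(t)=\prod_{l\le M/D}(1-t/t_{Dl}),\qquad Q(t)=\int_0^1q(st)\,ds,\qquad\omega(r)=\min\Big\{1,\frac{t_1}r+\frac{t_1}{t_D}\Big\}.$$

*Then for $r>0$*

$$|Q(r)|^D\le(2\pi D)^D\omega(r)g^*(r),\tag{7}$$

$$q(-r)^D\le\omega(r)g(-r),\qquad g(-r)\le(1+r/t_1)^{D-1}q(-r)^D.\tag{8}$$

PROOF. For $z=-r$ or $z=ir$, the numbers $|1-z/t_l|$ are at least $1$ and nonincreasing in $l$. Comparing each factor of $q$ with the $D$ factors of $g$ ending at it gives

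$$\frac{|q(z)|^D}{|g(z)|}\le\frac{|1-z/t_D|}{|1-z/t_1|}\le\omega(r).\tag{9}$$

This contains the first inequality of (8). Comparison with the at most $D$ factors starting at it gives the second.

In the upper half-plane let $\Psi=q/g^{1/D}$. The angles $-\arg(1-z/t_l)$ lie in $(0,\pi)$ and are nonincreasing in $l$. The same two comparisons show that $0\le\arg\Psi\le\pi(D-1)/D$. Hence, for a constant $\epsilon$ of modulus one,

$$\operatorname{Re}(\epsilon\Psi)\ge\sin(\pi/2D)|\Psi|\ge|\Psi|/D.$$

A nonnegative harmonic function dominates the Poisson integral of its boundary values. The Poisson kernel at $ir$ is at least $1/(2\pi r)$ on $[0,r]$, so

$$\frac1r\int_0^r|\Psi(t)|\,dt\le2\pi D|\Psi(ir)| .$$

Now (7) follows from $|q|=|\Psi||g|^{1/D}$ and (9). ∎

**PROPOSITION 1.** *There are absolute constants $N_0$, $j_0$ and $C_1$ with the following property. Let $S\ge0$ be a bounded random variable, $0<\delta\le1$ and $N\ge N_0$. Assume that*

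$$\mathrm Eu_w(\delta Z^2)\le\mathrm Eu_w(S)+2\delta N^{-1/4}\|w\|^2\tag{10}$$

*for all real polynomials $w$. Let $j\ge j_0$ be an integer with*

$$\mathrm P(S>e^{-7}j\delta)\le e^{-14j}.\tag{11}$$

*If a real polynomial $v$ satisfies $v(0)=0$, $\mathrm Ev^*(S)\le1$ and $|v(z)|\le N^2\delta^{-1}e^{|z|}$ on $\mathbf C$, then*

$$|v(z)|\le\exp\{C_1(j+|z|/\delta)\}\qquad(z\in\mathbf C).$$

PROOF. For functions $f$ on $[0,\infty)$ define the seminorms

$$|f|_Z^2=\int_0^\infty f^2e^{-3t}\,\mathrm P(\delta Z^2>t)\,dt,\qquad|f|_S^2=\int_0^\infty f^2e^{-3t}\,\mathrm P(S>t)\,dt .$$

Then (10) reads $|w|_Z^2\le|w|_S^2+2\delta N^{-1/4}\|w\|^2$. We use two standard facts.

- By Cauchy's estimates, $|w(z)|\le Ae^{|z|/4}$ on $\mathbf C$ implies $\|w\|\le CA$.
- By the Bernstein–Walsh inequality, $|w(z)|\le(2+4|z|/t)^Jw^*(t)$ when $\deg w\le J$.

The proof has three stages.

*Stage 1: Reduction to a polynomial with positive zeros.* Write $v=\sum_{l\ge1}c_lt^l$. Cauchy's estimate gives $|c_l|\le N^2\delta^{-1}(e/l)^l$. So the inequality

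$$|c_l|\le\{2e/(l\delta)\}^l\tag{12}$$

holds for all $l>3\log N$. The terms satisfying (12) have total modulus at most $e^{2e|z|/\delta}$. We may therefore assume that (12) fails for some $l=k\le3\log N$. Put $J=\lceil6\log N\rceil$ and write $v=v_1+v_2$, where $v_1$ consists of the terms of degree at most $J$. It suffices to bound $v_1$.

For $0\le t\le J/1000$ we have

$$v_2^*(t)\le N^2\delta^{-1}(et/J)^J,\qquad v_1^*(t)\ge6^{-J}|c_k|t^k\ge6^{-J}\delta^{-1}(et/J)^{J/2}.$$

The second bound uses the Bernstein–Walsh inequality on $|z|=t$. Since $N^2\le e^{J/3}$ and $6e^{1/3}(e/1000)^{1/2}<1/2$, it follows that $v_1^*\le2v^*$ on this interval. Another application of the Bernstein–Walsh inequality gives

$$|v_1(t)|\le2e^{6000t}v^*(t)\qquad(t\ge0).$$

We now move the zeros to the positive axis, as in the theory of the minimum modulus (Boas [1, Chapter 3]). Factor $1+v_1(t)=\prod(1-t/\zeta_l)$, fix $D=128$, and put

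$$g(t)=\Big(1-\frac tD\Big)^D\prod\Big(1-\frac{t}{6000|\zeta_l|}\Big),\qquad\Gamma=1+2v^*.$$

Then $\Gamma$ is nondecreasing and $\mathrm E\Gamma(S)\le3$. Moreover

$$g^*(t)\le e^{2t}\Gamma(t),\qquad g(-r)\le N^7\delta^{-1}e^{2r}\qquad(t,r\ge0).\tag{13}$$

The first bound follows from $|1-t/|\zeta||\le|1-t/\zeta|$ for $t\ge0$. For the second, Jensen's formula gives

$$\prod(1+r/|\zeta_l|)\le2^J\max_{|z|=r}|1+v_1(z)|\le2^JN^2\delta^{-1}e^{er},$$

and $2^J\le N^5$. Finally, $|v_1(z)|\le1+g(-6000|z|)$. So it is enough to prove

$$g(-r)\le\exp\{C(j+r/\delta)\}.\tag{14}$$

*Stage 2: The first zero of $g$.* Use the notation of Lemma 2 for this $g$. Put

$$\frac1\tau=\sum_l\frac1{t_{Dl}},\qquad\omega_0=\min(1,t_1/\tau),\qquad\phi(t)=\frac{1-Q(t)}t .$$

Then $\phi$ is a polynomial and $\tau\le t_D\le D$. On $[0,\tau]$ we have $1-t/\tau\le q(t)\le1-t/(2\tau)$. Hence $Q\ge1/2$ and $1/(4\tau)\le\phi\le1/(2\tau)$ there.

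By (7) and (13), $\omega(t)\Gamma(t)\ge c$ for $0<t\le\tau$. As $\omega(t)\le2t_1/t$ on this interval, we obtain

$$t\le C\tau\omega_0\Gamma(t)\qquad(0\le t\le\tau).$$

In particular $\omega_0\Gamma(\tau)\ge c$. For $t\ge\tau$ we have $\omega(t)\le2\omega_0$, so (7) gives

$$\phi(t)^2\le4t^{-2}\max(1,|Q(t)|^D)\le Ct^{-2}\omega_0e^{2t}\Gamma(t).$$

These two bounds show that $u_\phi(t)\le C\omega_0\Gamma(t)/\tau$ for all $t$. Therefore $|\phi|_S^2\le C\omega_0/\tau$.

For $|z|=r\ge1$ we have $\omega(r)\le(D+1)\omega_0$, and (8) and (13) give

$$|\phi(z)|\le2q(-r)\le C(\omega_0N^7/\delta)^{1/D}e^{r/4}.$$

By the maximum principle the final bound holds for all $z$. Thus

$$\delta\|\phi\|^2\le CN^{1/8}\delta(\omega_0/\delta)^{2/D}\le CN^{1/8}(\delta+\omega_0).$$

Applying (10) to $\phi$, we obtain

$$c\,\frac{\min(\tau,\delta)}{\tau^2}\le|\phi|_Z^2\le\frac{C\omega_0}\tau+CN^{-1/8}\delta .$$

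The left side is at least $c\delta/D^2$, so the last term is absorbed when $N_0$ is large. Consequently

$$t_1\ge c\min(\tau,\delta),\qquad|\phi|_Z^2\le C/\tau.\tag{15}$$

*Stage 3: The growth of $q$.* Put $\rho=j\delta$ and $A=q(-\rho)\ge1$. Then $1/\tau\le A/\rho$, and $Q(-r)\ge\max(1,A/2)$ for $r\ge2\rho$. We shall prove that $A\le e^{Cj}$.

Let $\rho_l=2\rho(1+l/j)$ for $0\le l\le j$, and consider

$$f(t)=\frac{t^j}{\prod_{l=0}^j(t+\rho_l)}=\sum_{l=0}^j\frac{b_l}{t+\rho_l}.$$

We have $|b_l|\le(2j)^j/\{l!(j-l)!\}$, so $\sum|b_l|\le e^{3j}$.

On $[\rho,2\rho]$ we have $f\ge5^{-j}/(6\rho)$. Also $f\le1/(t+\rho)$ everywhere, and $f\le e^{-7j}/(t+\rho)$ for $t\le e^{-7}\rho$. From (11) and $\mathrm P(Z^2>2j)\ge ce^{-2j}$ we get

$$\sqrt\rho\,|f|_Z\ge ce^{-6j},\qquad\sqrt\rho\,|f|_S\le\sqrt2\,e^{-7j}.\tag{16}$$

Remove the poles of $f$ by setting

$$w=f-f_1,\qquad f_1(t)=Q(t)\sum_{l=0}^j\frac{b_l}{Q(-\rho_l)(t+\rho_l)}.$$

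Then $w$ is a polynomial, and $|f_1(t)|\le2e^{3j}A^{-1}|Q(t)|/(t+\rho)$ for $t\ge0$. By (7) and (13), $Q(t)^2\le Ce^{2t}\Gamma(t)$. Also $|Q(t)|/(t+\rho)\le1/(t+\rho)+|\phi(t)|$. Using the first fact for $|f_1|_S$, and the second with (15) for $|f_1|_Z$, we find

$$\sqrt\rho\,(|f_1|_S+|f_1|_Z)\le Ce^{3j}A^{-1/2}.\tag{17}$$

Put $\Xi=N/\delta$. By (8) and (13), $q(-r)\le\Xi^{1/16}e^{r/4}$. In particular $\Xi^{-1/8}\le e^{j/2}A^{-2}$. For $|z|\ge1+4\rho$ we have $|w(z)|\le2e^{3j}q(-|z|)$, and the maximum principle gives $\|w\|\le Ce^{4j}\Xi^{1/16}$. Hence

$$\rho\,\delta N^{-1/4}\|w\|^2\le Cje^{8j}\Xi^{-1/8}\le Ce^{10j}A^{-2}.\tag{18}$$

Apply (10) to $w$ and use (16)–(18). The result is

$$ce^{-6j}\le\sqrt2\,e^{-7j}+Ce^{5j}A^{-1/2}.$$

For large $j_0$ this gives $A\le e^{Cj}$.

The function $\log q(-r)$ is increasing and concave, and it vanishes at $0$. So $\log q(-r)\le C(j+r/\delta)$. Furthermore $\tau\ge\rho/A$, and (15) gives $t_1\ge\delta e^{-Cj}$. The second inequality of (8) now yields (14). ∎

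For distributions $P$ and $P'$ on the line put

$$\Lambda(P,P')^2=\sum_{l\ge1}\frac1{l!}\Big(\int s^l\,d(P-P')\Big)^2 .$$

**PROPOSITION 2.** *Let $x\in\mathbf R^m$ mask $\delta$, with $N=m\delta^2\ge N_0$. Replace the $k_0=\lfloor N^{1/4}m^{1/2}\rfloor$ coordinates of $x$ with the largest absolute values by zero. Let $S$ be the square of a uniformly chosen coordinate of the resulting vector. Then there are symmetric distributions $\pi_0$ and $\pi_1$ such that $\pi_1(\{0\})\ge1/2$,*

$$\pi_\nu\{s:s^2>4t\}\le C_*\mathrm P(S>t)\qquad(t\ge0,\ \nu=0,1),\tag{19}$$

$$\Lambda(\pi_0,\pi_1*\gamma_h)\le2\delta/N^2,\qquad h=c_*\delta.\tag{20}$$

*Here $C_*$ and $c_*\le1/4$ are positive absolute constants.*

PROOF. We have $k_0/m\le\delta N^{-1/4}=\delta^{1/2}m^{-1/4}$, so (1) and (2) imply (10). Let $j$ be the least integer $\ge j_0$ satisfying (11). Put $t_-=0$ if $j=j_0$, and $t_-=e^{-7}j_0\delta$ otherwise. The variable $T=\max(S,t_-)$ satisfies $\mathrm P(T>t)\le e^{14j_0}\mathrm P(S>t)$ for all $t\ge0$.

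Consider the symmetric distributions $\pi_0$ and $\pi_1$ such that, for all $t\ge0$,

$$\pi_0\{s^2>4t\}\le\mathrm P(T>t),\qquad\pi_1\{s^2>t\}\le\tfrac12\mathrm P(T>t).$$

They satisfy (19) and $\pi_1(\{0\})\ge1/2$. The differences of the moments of $\pi_1*\gamma_h$ and $\pi_0$, divided by $\sqrt{l!}$, form a bounded convex subset of $\ell_2$.

Suppose that (20) fails for every such pair, and put $\eta=\delta/N^2$. Separate this subset from the origin and truncate the separating unit vector. We obtain an even real polynomial $f$ such that $|f(z)-f(0)|\le e^{|z|^2/2}$ and

$$\int F\,d\pi_1-\int f\,d\pi_0>\eta\quad\text{for all pairs},\qquad F(s)=\mathrm Ef(s+\sqrt hZ).$$

Add a constant to $f$ so that $\max_{s^2\le t_-}f(s)=0$, and define

$$f^+(t)=\max_{s^2\le t}f(s),\qquad F^-(t)=\max_{s^2\le t}\{F(0)-F(s)\},\qquad G=\mathrm Ef^+(\max(t_-,4hZ^2)).$$

Choosing $\pi_0$ and $\pi_1$ at the points where these maxima are attained gives

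$$\mathrm Ef^+(4T)+\tfrac12\mathrm EF^-(T)+\eta<F(0)\le G.\tag{21}$$

All three terms on the left are nonnegative, so $G>\eta$.

Consider the polynomial $v(t)=\{F(\sqrt t)-F(0)\}/(3G)$. For $s^2\le T$ we have $F(s)\le f^+(4T)+G$. Hence

$$3Gv^*(T)\le f^+(4T)+F^-(T)+G,$$

and (21) gives $\mathrm Ev^*(S)\le1$. Also $|F(z)-f(0)|\le\sqrt2\,e^{|z|^2}$, so $|v(z)|\le\eta^{-1}e^{|z|}$. Proposition 1 now shows that

$$\mathcal M(r):=\max_{|z|\le r}|v(z)|\le\exp\{C_1(j+r/\delta)\}.$$

Since $f(s)=\mathrm EF(s+i\sqrt hZ')$ and $f(0)\le0$, we have

$$f^+(t)\le6G\,\mathrm E\mathcal M(t+hZ'^2).\tag{22}$$

If $j=j_0$, Schwarz's lemma gives $\mathcal M(r)\le C(r/\delta)e^{C_1r/\delta}$. Then (22) implies $G\le Cc_*G$, which is impossible for small $c_*$.

If $j>j_0$, put $t_+=e^{-7}(j-1)\delta$. For $t_-\le t\le t_+$, the integer $l=\lceil e^7t/\delta\rceil$ lies in $[j_0,j-1]$. By the minimality of $j$,

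$$\mathrm P(T>t)>e^{-14l}\ge e^{-Ct/\delta}.$$

For small $c_*$ it follows that $\mathrm P(4hZ^2>t)\le e^{-t/(8h)}\le\frac14\mathrm P(T>t)$ on this interval. Therefore

$$\begin{aligned}G&\le\int_{t_-}^{t_+}\mathrm P(4hZ^2>t)\,df^+(t)+\mathrm E\{f^+(4hZ^2);\ 4hZ^2>t_+\}\\&\le\tfrac14\mathrm Ef^+(T)+CG\,e^{C_1j}e^{-t_+/(16h)}.\end{aligned}$$

The last term comes from (22) and the Cauchy–Schwarz inequality. We have $t_+/h\ge e^{-7}j/(2c_*)$. So by (21) the right side is at most $G/2$ for small $c_*$, which is again impossible. ∎

PROOF OF THE LOWER BOUND IN THEOREM 1. Put $\delta=\Delta^*(K)/2$. Choose $\theta\in K$ and numbers $\delta_b\ge\delta$ such that $\theta^{(b)}$ masks $\delta_b$ for $0\le b\le B$. Call $b$ *active* if $b\le B$ and $2^b\delta^2\ge N_0$. We are free to enlarge $N_0$.

For each active $b$, apply Proposition 2 to $\theta^{(b)}$ and $\delta_b$. Under hypothesis $\nu\in\{0,1\}$, draw $V_i$ for $i\in I_{b+1}$ independently from the resulting $\pi_\nu$, and put $\vartheta_i=\kappa(\delta/\delta_b)^{1/2}V_i$. Here $\kappa\le1$ is a small constant. At the remaining indices, whose number is at most $4N_0/\delta^2$, put $V_i=\vartheta_i=0$. The observations have mean $\vartheta$. Their variance is $1$ under hypothesis $0$ and $1+h$ under hypothesis $1$, where now $h=c_*\kappa^2\delta$.

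We first compare the two marginal distributions. Let $p_0$ and $p_1$ be the densities of an observation in $I_{b+1}$ with $b$ active, and let $\varphi$ be the standard normal density. Multiplication of two symmetric variables by a number $a\le1$ multiplies $\Lambda$ by at most $a^2$. So the Hermite expansion and (20) give

$$\int(p_0-p_1)^2/\varphi\le4\delta^2(2^b\delta^2)^{-4}.$$

The atom of $\pi_1$ at zero gives $p_1\ge\varphi/3$. Each of the remaining indices has $\chi^2$ divergence at most $h^2$. The sum of all the divergences is thus at most

$$24\sum_{b\ \mathrm{active}}(2^b\delta^2)^{-3}+4N_0h^2/\delta^2 .$$

Choose $N_0$ large and then $\kappa$ small. The two product marginals are then within $1/10$ in total variation.

Next we show that $\vartheta\in K$ with high probability. Fix an active $b$ and put $m=2^b$. Let $x_1\ge\dots\ge x_m$ be the absolute values in $\theta^{(b)}$, and put $x_{m+1}=0$. By (19), the count

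$$n_k=\#\{i\in I_{b+1}:|V_i|>2x_{k+1}\}\qquad(0\le k\le m)$$

is binomial with mean at most $2C_*k$, and it vanishes for $k\le k_0$. Fix an integer $L\ge4C_*+1$. Chernoff's bound gives $\mathrm P(n_k>Lk)\le e^{-k}$. Since $k_0\ge\lfloor(2^b\delta^2)^{3/4}\rfloor$, for large $N_0$ all the inequalities $n_k\le Lk$ hold, in all active blocks, with probability at least $9/10$.

On this event, sort the $|V_i|$ in each $I_{b+1}$ and deal the indices cyclically into $L$ classes. In each class the $(k+1)$st largest value is at most $2x_{k+1}$. The indices of $I_b$ come after those of $I_{b+1}$, so Definition 1 shows that $V/2$ is a sum of $L$ elements of $K$. By convexity $V/(2L)\in K$. For $\kappa\le1/(2L)$, both $\vartheta$ and $\vartheta/\sqrt{1+h}$ therefore belong to $K$.

Condition both priors on this event. Their marginals are within $3/10$ in total variation, and the two variances are $1$ and $1+h$. The usual testing argument (Tsybakov [14, Chapter 2]) gives $R(K)\ge ch^2\ge c\delta^2$. ∎

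PROOF OF THE LOWER BOUND IN THEOREM 2 (ii). Let $\theta\in K$ mask $\delta$. If $n\delta^2<N_0$, take $\vartheta=0$ in the preceding argument. Otherwise apply Proposition 2 to the whole vector $\theta$, and draw all $n$ coordinates $V_i$ from $\pi_\nu$. The same bounds hold with a single block of size $m=n$. Each of the $L$ parts of $V/2$ is dominated in absolute value by a permutation of $\theta$, and so belongs to $K$. Thus $R(K)\ge c\delta^2$. ∎

## 5. Special cases

We evaluate the risk for the weighted $\ell_p$ bodies

$$K=\Big\{\theta:\ \sum_{i=1}^n|\theta_i/\alpha_i|^p\le1\Big\},\qquad\alpha_1\ge\dots\ge\alpha_n>0,\quad1\le p\le\infty,\tag{23}$$

with the usual meaning for $p=\infty$. These sets are ordered and convex.

For $0<\delta\le1$ write $\ell=\log(m\delta^2)$. Put $a(m,\delta)=0$ if $\ell<1$, and otherwise

$$a(m,\delta)=\begin{cases}\delta^{1/2}\min\{1,\delta\ell\}^{1/p-1/2}&\text{for }1\le p<2,\\[2pt]\delta^{1/2}\min\{p,\ 1+\ell/\log(e/\delta)\}^{1/2}&\text{for }2\le p\le\infty.\end{cases}$$

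The ratio $a(m,\delta)/\delta^{1/2}$ is nondecreasing in both arguments, and

$$a(4m,\delta)\le a(m,2\delta)\le\tfrac12a(m,8\delta)\qquad(\delta\le1/8).\tag{24}$$

**THEOREM 3.** *For the set (23), $R(K)\asymp\delta_*^2$, where*

$$\delta_*=\sup\{\delta\le1:\ (a(n,\delta),a(n-1,\delta),\dots,a(1,\delta))\in K\}.$$

*The constants do not depend on $n$, $p$ or the weights.*

We begin with a single block. Write $M_p(x)=(m^{-1}\sum|x_i|^p)^{1/p}$ for $x\in\mathbf R^m$.

**LEMMA 3.** (i) *If $m\delta^2\ge e$ and $M_p(x)\le a(m,\delta)$, then $\Delta(x)\le C\delta$.*

(ii) *For all $m$ and $\delta$ there is $x\in\mathbf R^m$ with $M_p(x)\le a(m,\delta)$ and $\Delta(x)\ge c\delta$.*

PROOF. Put $N=m\delta^2$, $\varepsilon=\delta N^{-1/4}$ and $H=\min\{p,1+\ell/\log(e/\delta)\}$.

(i) By the monotonicity of $a/\delta^{1/2}$, it suffices to violate (2) when $N$ exceeds a large constant and $M_p(x)\le c_1a(m,\delta)$, with $c_1$ small.

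For $p<2$ put $\ell'=\min(\ell,1/\delta)$, so that $a(m,\delta)^p=\delta\ell'^{\,1-p/2}$. Take $q(t)=(\sin s/s)^2$ with $s=\sqrt{\ell't}/10$. Its Taylor series gives $|q^{(l)}(0)|\le(\ell'/25)^l/l!$, whence $\|q\|^2\le N^{2/25}$. Further,

$$u_q(t)\le C\min(t,1/\ell')\le Ct^{p/2}\ell'^{\,p/2-1},\qquad\mathrm Eu_q(\delta Z^2)\ge c\delta .$$

The right side of (2) is at most $Cc_1\delta+\delta N^{-17/100}$. So (2) fails for $q$, and hence for a Taylor polynomial of $q$.

For $p\ge2$ let $l$ be the largest odd integer not exceeding $\max(1,H/C_2)$, where $C_2\ge2$ is a large constant. Take $q=t^{(l-1)/2}$. Then $2l\le p$, $\|q\|^2\le l^l$ and $u_q(t)\le t^l$, while

$$\mathrm Eu_q(\delta Z^2)\ge\mathrm P(Z^2>l)\,e^{-3l}(l\delta)^l/l\ge(c_2l\delta)^l$$

for an absolute $c_2>0$. The right side of (2) is at most $(3C_2c_1^2l\delta)^l+\varepsilon l^l$. Each term is at most $(c_2l\delta)^l/3$. For the first, take $c_1$ small. For the second, use that $N$ is large when $l=1$, and that $N\ge(e/\delta)^{C_2l/2}$ when $l\ge3$.

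(ii) Recall that $\Delta(0)\ge m^{-1/2}$. After reducing $\delta$ by a constant factor, it therefore suffices to treat small $\delta$ and large $N$, and to find $x$ masking $\delta$ with $M_p(x)\le Ca(m,\delta)$. We construct a random variable $X$ whose $L_p$ norm is at most $Ca(m,\delta)$ and which satisfies

$$\mathrm Eu_q(\delta Z^2)\le\mathrm Eu_q(X^2)+\varepsilon/2\qquad(\|q\|=1).\tag{25}$$

Then we let $x_i$ be the value at $i/m$ of the decreasing rearrangement of $|X|$. This does not increase the $L_p$ norm. By (1) it reduces $\mathrm Eu_q(X^2)$ by at most $1/m\le\varepsilon/2$.

If $p\ge2$ and $H=p$, or if $p<2$ and $\delta\ell$ is at least a small constant $c_3$, take $X=\sqrt\delta Z$.

Suppose that $p<2$ and $\delta\ell<c_3$. Put $U(s)=u_q(s^2)-u_q(\infty)$. We have $|U'(s+ib)|\le2|s+ib|e^{5b^2-s^2}$, so a shift of contour gives $|\xi\hat U(\xi)|\le C(1+|\xi|)e^{-\xi^2/20}$. In the identity

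$$\mathrm Eu_q(\delta Z^2)=\frac1{2\pi}\int\hat U(\xi)(e^{-\delta\xi^2/2}-1)\,d\xi$$

insert $\chi(\xi/\Omega)$, where $\Omega=\sqrt{10\ell}$ and $\chi$ is a smooth even cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. The error is at most $C\delta N^{-2/5}\le\varepsilon/2$. The resulting integral equals $\int u_q(s^2)k(s)\,ds$, where

$$\hat k(\xi)=\chi(\xi/\Omega)(e^{-\delta\xi^2/2}-1),\qquad|k(s)|\le C\delta\Omega^3(1+\Omega|s|)^{-4}.$$

For small $c_3$ we have $\int|k|\le1$. Give $X$ the density $|k|$ and put the remaining mass at zero. Then (25) holds and $\mathrm E|X|^p\le C\delta\Omega^{2-p}$, as required.

Finally suppose that $p\ge2$ and $H<p$. Put $l=\lceil H\rceil$ and let $X^2=b=C_3l\delta$ be constant. Since $\mathrm P(\delta Z^2>t)\le1/2$ for $t\ge b/2$, it is enough to prove

$$\int_b^\infty q^2e^{-3t-t/(2\delta)}\,dt\le\frac12\int_{b/2}^bq^2e^{-3t}\,dt+\frac\varepsilon2.\tag{26}$$

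Write $q=q_1+q_2$, where $q_1$ is the Taylor polynomial of degree $l-1$. Expansion in Legendre polynomials gives

$$q_1(t)^2\le(Ct/b)^{2l}\,b^{-1}\int_{b/2}^bq_1^2\qquad(t\ge b).$$

So, for large $C_3$, the first integral in (26) for $q_1$ is at most $1/8$ of the second integral for $q_1$. Since $|q_2(t)|\le e^tt^l/l!$, both integrals for $q_2$ are at most $(C\delta)^{2l+1}$. This proves (26) with $(C\delta)^{2l+1}$ in place of $\varepsilon/2$. As $N\le(e/\delta)^l$ and $\delta$ is small, this remainder is at most $\varepsilon/2$. ∎

PROOF OF THEOREM 3. By Theorem 1 it suffices to show that $\Delta^*(K)\asymp\delta_*$. For $p=\infty$, replace the sums below by maxima.

Let $\delta_*<\delta\le1/8$, and let $C$ be the constant of Lemma 3 (i). Suppose that some $\theta\in K$ has $\Delta(\theta^{(b)})>8C\delta$ for every $b\le B$. Lemma 3 (i) and (24) give $M_p(\theta^{(b)})\ge2a(2^{b+2},\delta)$. Since the weights are monotone,

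$$\sum_{i\in I_{b+1}}\{a(n+1-i,\delta)/\alpha_i\}^p\le\sum_{i\in I_b}|\theta_i/\alpha_i|^p .$$

Summing over $b$ and using $a(1,\delta)=0$ contradicts $\delta>\delta_*$. Hence $\Delta^*(K)\le C\delta_*$, a bound which is trivial when $\delta_*\ge1/8$.

Conversely, let $\delta<\delta_*$. In each block $I_b$ with $1\le b\le B$, place the vector of Lemma 3 (ii) for $(2^b,\delta/8)$. Put zeros elsewhere. By (24), $M_p(\theta^{(b)})\le\frac12a(2^{b-1},\delta)$. Comparing $I_b$ with $I_{b-1}$ as above shows that $\theta\in K$. Thus $\Delta^*(K)\ge c\delta$. ∎

### 5.1. The case (a): ellipsoids

For $\sum\lambda_i\theta_i^2\le r$ with $0<\lambda_1\le\dots\le\lambda_n$, Theorem 3 gives

$$R(K)\asymp\min(1,\delta_0^2),\qquad\delta_0=\min_{1\le k\le n}\Big\{(n+1-k)^{-1/2}+\frac r{\lambda_1+\dots+\lambda_k}\Big\}.$$

Take $q_i=\min(\lambda_i,\lambda_k)$ for the minimizing $k$. The estimator $\sum q_iy_i^2/\sum q_i$ has relative bias at most $\delta_0$ and relative variance at most $(2+4\delta_0)\delta_0^2$. So when $\delta_0\le1$, the quadratic estimators of [2] and [7] include one of the minimax order. In this sense Fujioka's expectation is correct.

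### 5.2. The case (b): hyperrectangles

For $|\theta_i|\le\alpha_i$, the rate $\delta_*$ is the supremum of those $\delta\le1$ for which

$$\delta\Big\{1+\frac{\log(m\delta^2)}{\log(e/\delta)}\Big\}\le\alpha_{n+1-m}^2\qquad\text{whenever }e/\delta^2\le m\le n .$$

For the unit cube and large $n$ this gives $R(K)\asymp(\log\log n/\log n)^2$, which agrees with the rate of Kotekal [9].

### 5.3. The case (c): $\ell_p$ balls with $1\le p<2$

Let $\sum|\theta_i|^p\le n^{1-\beta}$, where $0<\beta<1/2$ is fixed. For large $n$, Theorem 3 gives

$$R(K)\asymp n^{-2\beta}(\log n)^{p-2},$$

with constants depending only on $\beta$.

For $p=1$, and also for the unit cube, no estimator $\sum w_iy_i^2$ with $w_i\ge0$ is uniformly consistent in risk. Indeed, each of these sets contains a point where the expectation of the estimator is at least twice its value at $\theta=0$, so its maximum risk is at least $1/9$. By Theorem 2, the estimator (3) attains the minimax order on the cube and on all these balls at once, for large $n$.
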